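# Size-Independent Dimension Reduction in Singularly Perturbed Continuous-Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When some components of a *continuous-time Bayesian network* (CTBN) are faster than the rest by a factor $1/\epsilon$, averaging them out gives a reduced CTBN. Friedman and Kupferman showed that this reduction becomes exact for a fixed network as $\epsilon\to0$. We determine its accuracy uniformly in the number of components. The networks are described by a degree bound, a bound on the growth of neighborhoods, and a relaxation profile for the rates of the slow components. We bound the total variation error for entire trajectories of slow components. Under mild regularity conditions we also construct networks that attain the bound, up to constants in its amplitude and time scale. This gives a necessary and sufficient condition for the reduction to hold uniformly in size. For growth $r^d$ and relaxation $t^{-\gamma}$, the reduction is uniform exactly when $\gamma\ge d$, and its error is $O(\epsilon)$ exactly when $\gamma>d+1$.

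## 1 Introduction

Continuous-time Bayesian networks (Nodelman et al. [2002]) describe a Markov process with $M$ components through local transition rates. The description is compact, but the state space is exponential in $M$, so it is valuable to eliminate components. Friedman and Kupferman [2006] showed how to do this when the rates of some components carry a large factor $1/\epsilon$. As $\epsilon\to0$, the distribution of the network factors into the conditional equilibrium of the fast components and the distribution of a reduced CTBN over the slow ones.

For a fixed Markov chain this limit is well understood. Yin and Zhang [2013] give asymptotic expansions in $\epsilon$. Zhang [2015] proves explicit $O(\epsilon)$ bounds that are uniform in time, and Hilder and Sharma [2022] prove relative entropy bounds for a related effective dynamics. The constants in these estimates involve global quantities, such as the total slow rate or the size of the state space, and they deteriorate as $M$ grows. For infinite birth-and-death systems, Friesen and Kondratiev [2017] prove convergence without a rate. Their fast environment is in a high-mortality regime and receives no feedback from the slow system.

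The difficulty in a large network is that, once $M\gg1/\epsilon$, many slow transitions occur within one relaxation time of the fast components. The fast subsystem as a whole need never be close to equilibrium. Moreover, a component of the reduced CTBN may have all the others as parents, so small errors can spread quickly.

In this paper we measure both effects and show that together they determine the worst-case error of the reduction. The upper bound allows cycles, feedback between fast and slow components, and arbitrary initial distributions. It requires neither reversibility nor weak interaction. The matching lower bound shows exactly when the reduction fails in large networks.

The proofs use several classical tools: the construction of particle systems from Poisson clocks and their finite speed of propagation (Harris [1972], Liggett [1985]), filtered intensities (Jacod [1975], Brémaud [1981]), and the integral inequality of Bihari [1956]. The mechanism behind the lower bound is related to the explosion of dual processes, which Gray and Griffeath [1977] used to study non-uniqueness of infinite-range particle systems.

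## 2 Continuous-time Bayesian networks

A CTBN is a Markov process $X(t)=(X_1(t),\dots,X_M(t))$ on a finite space $S=S_1\times\cdots\times S_M$, together with a directed graph on its components. One component changes at a time. In state $a$, component $i$ moves to $b_i\ne a_i$ at a rate $q^i_{a,b_i}$ that depends only on $a_i$ and on the states of the parents of $i$.

We choose the unit of time so that $\sum_{b_i\neq a_i}q^i_{a,b_i}\le1$. The *update distribution* $\mu^i(a)$ is the probability vector on $S_i$ that gives mass $q^i_{a,b_i}$ to each $b_i\ne a_i$ and the remaining mass to $a_i$.

The process can be built from independent Poisson clocks of rate one, one for each component. When clock $i$ rings, $X_i$ is redrawn from $\mu^i(X)$, using an independent uniform mark attached to the ring. We regard the marks as part of the clock.

Throughout, $\|\cdot\|$ is the total variation distance, normalized to be at most one.

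## 3 Singularly perturbed CTBNs of arbitrary size

Split the components into $I_{\rm slow}$ and $I_{\rm fast}$, and run the fast clocks at rate $1/\epsilon$, where $0<\epsilon\le1$. We write $X=(Y,Z)$ for the slow and fast parts, and $(\alpha,\zeta)$ for their states.

The *frozen process* keeps $\alpha$ fixed and runs the fast clocks at rate one. We assume that it has a unique equilibrium distribution $\pi_\alpha$. For a function $g$ on $S$, let $K_ng(\alpha,\zeta)$ be the expectation of $g$ at time $n$ of the frozen process started from $(\alpha,\zeta)$, and let
$$\tilde g(\alpha)=\sum_\zeta\pi_\alpha(\zeta)\,g(\alpha,\zeta).$$
The reduced CTBN of Friedman and Kupferman is the process $\tilde Y$ with update distributions $\tilde\mu^i$, $i\in I_{\rm slow}$, and the same initial distribution as $Y$.

Influence travels quickly only through fast components, so we measure distance along such paths. Let $B_i(r)$ consist of $i$ and of all components joined to $i$ by a path of at most $r$ edges *whose interior nodes are all fast*. Edge directions are ignored.

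Fix an integer $\Delta\ge2$, a nondecreasing function $N\ge1$ on the positive integers, and a nonincreasing sequence $\varphi$ with $\varphi(0)=1$ and $\varphi(n)\to0$.

**Assumption 3.1** *Every component has at most $\Delta$ neighbors, and $|B_i(r)\cap I_{\rm slow}|\le N(r)$ for all $i$ and all $r\geq1$.*

**Assumption 3.2** *For all $i\in I_{\rm slow}$, all $(\alpha,\zeta)$ and all integers $n\ge1$,*
$$\|K_n\mu^i(\alpha,\zeta)-\tilde\mu^i(\alpha)\|\le\varphi(n).$$

Assumption 3.2 concerns the rates of one slow component at a time. It does not bound the mixing time of the whole fast subsystem.

Let $Y_A[0,T]$ denote the trajectory of the components in $A$ over $[0,T]$. The *worst-case error per component* is
$$\mathcal E(\epsilon,T)=\sup\frac1{|A|}\,\big\|{\rm Law}(Y_A[0,T])-{\rm Law}(\tilde Y_A[0,T])\big\|.$$
The supremum is over all networks of any size that satisfy the two assumptions, all initial distributions, and all nonempty $A\subseteq I_{\rm slow}$. Some dependence on $|A|$ is unavoidable, as one sees by taking many independent copies of one network.

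Let $\tau$ be a positive integer random variable with $\Pr(\tau>n)=\varphi(n)$, and put $v=12\Delta^4$. Define
$$\delta(\epsilon)=\mathbb E\min\{1,\epsilon\tau N(v\tau)\},\qquad \omega(u)=\mathbb E\min\{1,uN(v\tau)\}.\tag{1}$$
For $u>0$, let $\Phi_t(u)$ be the solution at time $t$ of
$$y'=\omega(y),\qquad y(0)=u.\tag{2}$$
One may think of $\tau$ as the length of the memory of the fast components. Then $\delta$ measures the chance that a slow transition disturbs this memory, and $\omega(u)$ measures the chance that it meets an earlier error when errors have density $u$.

The main theorem is proved in Appendices A and B.

**Theorem 3.1**

*(a) There is a constant $C$, depending only on $\Delta$, with the following property. Under Assumptions 3.1 and 3.2, $Y$ and $\tilde Y$ can be coupled so that for every slow $i$ and every $T>0$,*
$$\Pr\big(Y_i[0,T]\ne\tilde Y_i[0,T]\big)\le C(1+T)\,\Phi_{CT}(\delta(\epsilon)).\tag{3}$$
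*In particular, the right-hand side bounds $\mathcal E(\epsilon,T)$.*

*(b) Suppose that*
$$\Delta\ge5,\qquad N\ge6,\qquad \sup_r\frac{N(2r)}{N(r)}<\infty,\qquad \inf_n e^{n/16}\varphi(n)>0.\tag{4}$$
*There are constants $c>0$, depending only on $\Delta,N,\varphi$, and $c_T>0$, depending also on $T$, such that for all $T>0$ and $\epsilon\le\min\{T,1\}/20$,*
$$\mathcal E(\epsilon,T)\ge c_T\,\Phi_{cT}(\delta(\epsilon)).\tag{5}$$
*This error occurs in the distribution of a single component at time $T$. The network can be taken binary and acyclic, with strictly positive transition rates and with its fast components initially in conditional equilibrium.*

**Corollary 3.1** *Assume (4) and fix $T>0$. As $\epsilon\to0$,*
$$\mathcal E(\epsilon,T)\to0\iff\int_0^1\frac{du}{\omega(u)}=\infty,\tag{6}$$
$$\mathcal E(\epsilon,T)=O(\epsilon)\iff\sum_{n\ge1}N(n)\varphi(n)<\infty.\tag{7}$$

*Proof.* By dominated convergence, $\delta(\epsilon)\to0$. Since $\int_u^{\Phi_t(u)}dy/\omega(y)=t$, for $t>0$ we have $\Phi_t(u)\to0$ as $u\to0$ exactly when the integral in (6) diverges.

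Because $N(2r)/N(r)$ is bounded, the sum in (7) is finite exactly when $\mathbb E[\tau N(v\tau)]<\infty$. In that case $\delta(\epsilon)=O(\epsilon)$ and $\omega(u)=O(u)$, so (3) is $O(\epsilon)$. Otherwise $\delta(\epsilon)/\epsilon\to\infty$ by monotone convergence, and (5) gives $\mathcal E\ge c_T\delta(\epsilon)$. ∎

*Remark.* Condition (6) is Osgood's uniqueness condition for (2). It also has the form of the non-explosion criterion for a branching process in which each birth adds $N(v\tau)$ individuals (Harris [1963]). Random interaction ranges play a similar role in Galves et al. [2013].

**Example 3.1** Let $\Delta\ge5$, $N(r)=6r^d$ and $\varphi(n)=(1+n)^{-\gamma}$, with $d,\gamma>0$. As $x\to0$, the quantity $\mathbb E\min\{1,x\tau^k\}$ is of order $x$ if $\gamma>k$, of order $x\log(1/x)$ if $\gamma=k$, and of order $x^{\gamma/k}$ if $\gamma<k$. Taking $k=d+1$ for $\delta$ and $k=d$ for $\omega$, and solving (2), gives Table 1.

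| Relaxation exponent | Order of $\mathcal E(\epsilon,T)$ for fixed $T$ |
|---|---|
| $\gamma>d+1$ | $\epsilon$ |
| $\gamma=d+1$ | $\epsilon\log(1/\epsilon)$ |
| $d<\gamma<d+1$ | $\epsilon^{\gamma/(d+1)}$ |
| $\gamma=d$ | between $\epsilon^{\frac d{d+1}e^{-cT}}$ and $\epsilon^{\frac d{d+1}e^{-CT}}$ |
| $\gamma<d$ | $1$ |

Table 1: The worst-case error of the reduction. Every row gives both an upper and a lower bound. Here $c$ and $C$ depend on $\Delta$ and $d$.

## 4 Dimension reduction of large CTBNs

In this section Assumptions 3.1 and 3.2 hold, and $\psi(n)=\varphi(n)+2^{-n}$. The proofs are in Appendix A.

### 4.1 Segregated fast components

**Example 4.1** Suppose that no two fast components are adjacent. Then we may take $N\equiv\Delta^2$, whatever the shape of the graph. Suppose also that each fast component, with its parents fixed, is within $Ke^{-\sigma t}$ of equilibrium at time $t$, where $K\ge1$. Then we may take $\varphi(n)=\min\{1,\Delta Ke^{-\sigma n}\}$. The error per component is at most $C'e^{C'T}\epsilon$, where $C'$ depends only on $\Delta,K,\sigma$.

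### 4.2 Connected fast components

**Example 4.2** Consider a network on a finite subset of $\mathbb Z^d$ with interactions of bounded range, so that $N(r)=O(r^d)$. The fast components may form a single connected set. If $\sum_n n^d\varphi(n)<\infty$, the error per component is again at most $C'e^{C'T}\epsilon$, independently of the size of the network.

In this example the reduced CTBN can be fully connected. It can, however, be replaced by a sparse one. Fix $n\ge1$ and a fast state $\zeta^0$. Starting from $(\alpha,\zeta^0)$, run only the fast clocks in $B_i(vn/2)$, at rate one, for time $n$. Let $\hat\mu^i(\alpha)$ be the expectation of $\mu^i$ at the end of this run.

**Theorem 4.1** *In the CTBN $\hat Y$ with update distributions $\hat\mu^i$, every component has at most $N(vn)$ parents. The bound (3) holds for $\hat Y$, with $\delta(\epsilon)$ replaced by $\delta(\epsilon)+\psi(n)$.*

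Thus, in Example 4.2 with exponential relaxation, $O(\log^d(1/\epsilon))$ parents per component suffice for an error of order $\epsilon$.

### 4.3 The product form and long times

The factorization of Friedman and Kupferman also holds uniformly in size, even after conditioning on the past of *all* slow components.

**Theorem 4.2** *Let $F$ be a set of $m$ fast components. Suppose that, from every initial state and for every $n$, the $F$-marginal of the frozen process at time $n$ is within $m\varphi(n)$ of the marginal $\pi_\alpha|_F$. Then*
$$\mathbb E\,\big\|{\rm Law}(Z_F(t)\mid Y[0,t])-\pi_{Y(t)}|_F\big\|\le C_m\big(\delta(\epsilon)+\psi(\lfloor t/\epsilon\rfloor)\big),$$
*where $C_m$ depends only on $\Delta$ and $m$. If, given $\tilde Y$, the state $\zeta$ is drawn from $\pi_{\tilde Y(t)}$, then the laws of $(Y_A[0,t],Z_F(t))$ and $(\tilde Y_A[0,t],\zeta_F)$ differ by at most*
$$C_m\big[(1+|A|)(1+t)\,\Phi_{Ct+1}(\delta(\epsilon))+\psi(\lfloor t/\epsilon\rfloor)\big].$$

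For a fixed network we may take $N\equiv M$, an exponential $\varphi$, $A=I_{\rm slow}$ and $F=I_{\rm fast}$. This recovers their Theorem 3.1.

If the reduced CTBN satisfies a Dobrushin-type contraction condition, the error does not grow in time.

**Theorem 4.3** *Suppose that for every slow $i$ and all $\alpha,\beta$,*
$$\|\tilde\mu^i(\alpha)-\tilde\mu^i(\beta)\|\le\sum_jc_{ij}\mathbb 1(\alpha_j\ne\beta_j),\qquad c_{ij}\ge0,\quad\sum_jc_{ij}\le1-\sigma,$$
*where $\sigma>0$. Then the coupling of Theorem 3.1 satisfies, for all $t\ge0$,*
$$\Pr\big(Y_i[t,t+T]\ne\tilde Y_i[t,t+T]\big)\le C(1+T)\,\delta(\epsilon)/\sigma.$$

## 5 Worst-case examples

We now describe the networks behind Theorem 3.1(b). Choose integers with
$$L_1=1,\qquad L_{h+1}\in\{L_h,2L_h\},\qquad 6L_h\le N(h).\tag{8}$$
Let $T_0=\min\{T,1\}$ and $\epsilon\le T_0/20$, and set
$$h_0=\lfloor T_0/(20\epsilon)\rfloor,\qquad H=\lceil\tau/64\rceil,\qquad H'=\min\{H,h_0\}.$$
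Note that $T_0/40\le\epsilon h_0\le T_0/20$.

All components are binary and start at $0$. Fast rates are given before multiplication by $1/\epsilon$. A *module* has the following parts.

1. A tree of fast *gates*, with leaves at height $1$ and root at height $h_0$. Each gate at height $h+1$ has $L_{h+1}/L_h$ gates immediately below it. Thus a gate at height $h$ lies above $L_h$ leaves.

2. For each leaf, a slow *input*, a slow *trigger* and a fast *echo*. The trigger jumps from $0$ to $1$ at rate one and stays there. The echo copies the trigger at rate one.

3. Two clocks for each gate. Call a leaf *excited* if its input is $1$ or its trigger differs from its echo. Call any other gate excited if a gate immediately below it is $1$. The *raise* clock, of rate $3/4$, sets the gate to $1$ if it is excited and otherwise does nothing. The *refresh* clock, of rate $1/4$, sets it to $1$ if it is excited and to $0$ otherwise.

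4. Fast *selectors* $R_1,\dots,R_{h_0}$, attached to a fixed branch $G_1,\dots,G_{h_0}$ from a leaf to the root. At rate one, $R_h$ copies $G_h$ with probability $\Pr(H'=h\mid H'\ge h)$, and otherwise copies $R_{h+1}$.

5. A slow *output*, which jumps from $0$ to $1$ at rate $\rho R_1$ and stays there. Here $\rho\in(0,1]$ is a constant.

An output of *generation* $0$ is a slow component that never moves. An output of generation $k+1$ is the output of a module whose inputs are generation-$k$ outputs of disjoint, independent networks.

If all inputs of a module are $0$, its gates and selectors are $0$ in conditional equilibrium. Hence *in the reduced CTBN every output stays at $0$*. In the original network, the jump of a trigger starts a pulse, which lengthens as it climbs the tree and may switch the output on. Later generations amplify this error.

Define
$$\delta_*=\mathbb E\min\{1,\epsilon HL_H\},\qquad\omega_*(u)=\mathbb E\min\{1,uL_H\},$$
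and let $\Phi^*$ be the flow of $y'=\omega_*(y)$.

**Theorem 5.1** *Suppose that $\Delta\ge5$, that (8) holds, and that $\varphi(n)\ge c_0e^{-n/16}$ with $c_0>0$. Let $\rho=(1+e^4/c_0)^{-1}$. Then these networks satisfy Assumptions 3.1 and 3.2. For some generation, the output equals $1$ at time $T$ with probability at least $c_T\Phi^*_{cT}(\delta_*)$. Here $c>0$ depends only on $c_0$, and $c_T>0$ only on $c_0$ and $T$.*

The proof is in Appendix B.

**Example 5.1** Bounded degree and exponential relaxation do not suffice for a uniform reduction. Take $N(r)=3\cdot2^r$, $L_h=2^{h-1}$ and $\varphi(n)=e^{-n/100}$. Then
$$\omega_*(2^{-h})\ge\Pr(H>h)=e^{-0.64h},$$
so $\omega_*(u)\ge c\,u^{0.93}$ for $u\le1$. Therefore $\Phi^*_{cT}(u)$ stays bounded away from zero as $u\to0$. It follows that $\liminf_{\epsilon\to0}\mathcal E(\epsilon,T)>0$ for every $T>0$.

## 6 Discussion

We have shown that the worst-case error of eliminating fast components is governed by one scalar differential equation. Its initial value measures the lag of the fast components behind the slow ones. Its right-hand side measures the spread of errors in the reduced network. When (6) holds, the separation of scales needed to answer a query about a few components does not depend on the size of the network. When it fails, no separation of scales suffices for all networks in the class.

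Since the bounds concern trajectories, they extend to inference from evidence. Suppose that the query and the evidence involve only the components in $A$ during $[0,T]$, and that the evidence has probability $p>|A|\,\mathcal E(\epsilon,T)$ in the reduced CTBN. Then the two posteriors differ by at most $2|A|\,\mathcal E(\epsilon,T)/p$.

The sharpness statements concern the whole class defined by Assumptions 3.1 and 3.2, and the extremal networks are tree-like. For a narrower class, such as lattices, (6) is sufficient, but we do not claim that it is necessary. We have not optimized the constant $v$. Its value does not affect the criteria under (4), but it matters when $N$ grows exponentially, and in that regime we have not located the exact threshold.

## A Proofs of the upper bounds

Fix a set $F$ of $m$ components and write $B(r)=\bigcup_{i\in F}B_i(r)$. This set has at most $m\Delta^{r+1}$ elements, of which at most $mN(r)$ are slow. Every neighbor of a *fast* component of $B(r)$ lies in $B(r+1)$.

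Let $g$ map $S$ to probability vectors on a finite set. Assume that $g$ depends only on the components in $B(1)$, and that $\|K_ng(\alpha,\zeta)-\tilde g(\alpha)\|\le m\varphi(n)$ for all $n,\alpha,\zeta$. We need two cases:

- $F=\{i\}$ and $g=\mu^i$, for a slow component $i$;
- $F$ as in Theorem 4.2, and $g(\alpha,\zeta)$ the point mass at $\zeta_F$.

In this appendix $C$ depends only on $\Delta$ and $m$, and $\delta=\delta(\epsilon)$.

### A.1 Locality

Let $\kappa=v/2=6\Delta^4$. Fix $n\ge1$, put $r=\kappa n$, and consider an interval $(s,t]$ of length $\epsilon n$. A *chain* is a sequence of distinct fast components, consecutive ones adjacent, whose clocks ring in that order during $(s,t]$. Let $\Gamma$ be the event that some chain of $r$ components starts or ends in $B(r)$.

There are at most $2m\Delta^{2r}$ candidate sequences. Each is a chain with probability at most $n^r/r!\le(e/\kappa)^r$. Hence
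$$\Pr(\Gamma)\le\ell(n):=2m(2\Delta^2)^{-\kappa n}.$$

We use two modifications of $X$, both equal to $X$ up to time $s$. During $(s,t]$, the process $X^\circ$ uses *only* the fast clocks in $B(r)$, while $X'=(Y',Z')$ uses all clocks *except* these.

**Lemma A.1** *Suppose that no slow clock in $B(2r)$ rings during $(s,t]$, and that $\Gamma$ does not occur. Then $g(X(t))=g(X^\circ(t))$ and $Y[0,t]=Y'[0,t]$.*

*Proof.* Compare $X$ with $X^\circ$. The slow components of $B(2r)$ are constant on $[s,t]$ in both. When a fast component of $B(r)$ first disagrees, its clock rings and one of its parents already disagrees. That parent lies in $B(r+1)$, so it is fast. Starting from a disagreement in $B(1)$ and tracing backwards, we obtain distinct fast components $j_k\in B(k)$, $1\le k\le r$, such that $j_r,\dots,j_1$ is a chain. This is excluded, which proves the first claim.

Now compare $X$ with $X'$, and suppose that $j$ is the first slow component to disagree. Its clock rings at that time, so $j\notin B(2r)$. One of its fast parents must already disagree. Before that time, a fast component outside $B(r)$ can first disagree only at a ring of its clock at which a fast parent already disagrees. Tracing backwards gives a chain $j_1,\dots,j_k$ with $j_1\in B(r)$ and $j_k$ adjacent to $j$. Then $j\in B(r+k)$, so $k>r$ and $\Gamma$ occurs. This is again excluded. ∎

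Let $g_n(a)$ be the expectation of $g(X^\circ(t))$ when $X^\circ(s)=a$. It depends only on the coordinates of $a$ in $B(r+1)$. Applying Lemma A.1 with all slow clocks switched off gives $\|g_n-K_ng\|\le\ell(n)$. Therefore
$$\|g_n(\alpha,\zeta)-\tilde g(\alpha)\|\le m\varphi(n)+\ell(n)\qquad\text{for all }\alpha,\zeta.\tag{9}$$

We will use (9) at a random value of $n$. The next lemma evaluates the resulting averages. We set $\varphi(\infty)=\ell(\infty)=\psi(\infty)=0$.

**Lemma A.2** *Let $x\in[0,1]$, $k\in\{0,1\}$ and $0\le n_*\le\infty$. Let $\theta$ take values in $\{0,1,\dots,n_*\}$ and satisfy*
$$\Pr(\theta<n)\le xn^k\,|B(vn)\cap I_{\rm slow}|$$
*for all integers $1\le n\le n_*$. Then*
$$\mathbb E[\varphi(\theta)+\ell(\theta)]\le C\big(\psi(n_*)+\mathbb E\min\{1,x\tau^kN(v\tau)\}\big).$$

*Proof.* Take $\tau$ independent of $\theta$. Then
$$\mathbb E\varphi(\theta)=\Pr(\theta<\tau)\le\varphi(n_*)+m\,\mathbb E\min\{1,x\tau^kN(v\tau)\}.$$
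Since $\ell(n)\Delta^{vn}=2m\,2^{-\kappa n}$, we also have
$$\mathbb E\ell(\theta)\le\ell(n_*)+\sum_{n\ge0}\ell(n)\,x(n+1)\,m\Delta^{v(n+1)+1}\le\ell(n_*)+Cx.$$
Finally, $\ell\le C\psi$ and $x\le\mathbb E\min\{1,x\tau^kN(v\tau)\}$. ∎

### A.2 Creation and spread of errors

**Lemma A.3** *For every $t\ge0$,*
$$\mathbb E\,\big\|\mathbb E[g(X(t))\mid Y[0,t]]-\tilde g(Y(t))\big\|\le D(t):=C\big(\delta+\psi(\lfloor t/\epsilon\rfloor)\big).$$

*Proof.* Let $U(Y)$ be the set of points at which $\mathbb E[g(X(t))\mid Y[0,t]]$ exceeds $\tilde g(Y(t))$. We take $U$ to be a measurable function defined on all slow paths over $[0,t]$. The quantity to be bounded is $\mathbb EV$, where
$$V=\big[g(X(t))-\tilde g(Y(t))\big](U(Y)).$$

Condition on all slow clocks. This does not change the law of $X(0)$ and the fast clocks. Let $\theta$ be the largest integer $n\le t/\epsilon$ such that no slow clock in $B(vn)$ rings during $(t-\epsilon n,t]$. The value $n=0$ always qualifies. We claim that
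$$\mathbb E[V\mid\text{slow clocks}]\le m\varphi(\theta)+3\ell(\theta).\tag{10}$$

This is trivial if $\theta=0$. Otherwise $n=\theta$ is fixed by the conditioning, and we use the notation of Section A.1 with $s=t-\epsilon n$. Since $Y(s)$ and $Y(t)$ agree on $B(r+1)$, we have $g_n(X(s))=g_n(Y(t),Z(s))$. By (9), $V$ is within $m\varphi(n)+\ell(n)$ of
$$V_1=\big[g(X(t))-g_n(X(s))\big](U(Y)).$$
By Lemma A.1, outside $\Gamma$ this equals
$$V_2=\big[g(X^\circ(t))-g_n(X(s))\big](U(Y')).$$
Both lie in $[-1,1]$, so their conditional expectations differ by at most $2\ell(n)$.

Now condition further on everything except the fast clocks in $B(r)$ during $(s,t]$. This fixes $X(s)$ and $Y'[0,t]$, and the conditional mean of $g(X^\circ(t))$ is $g_n(X(s))$. So $V_2$ has conditional mean zero, and (10) follows.

For $1\le n\le\lfloor t/\epsilon\rfloor$, a union bound gives $\Pr(\theta<n)\le\epsilon n\,|B(vn)\cap I_{\rm slow}|$. Apply Lemma A.2 with $x=\epsilon$, $k=1$ and $n_*=\lfloor t/\epsilon\rfloor$. ∎

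We have $\int_0^T\varphi(\lfloor t/\epsilon\rfloor)\,dt=\mathbb E\min\{T,\epsilon\tau\}\le(1+T)\delta$. Since also $\epsilon\le\delta$,
$$\int_0^TD(t)\,dt\le C(1+T)\delta.\tag{11}$$

**Lemma A.4** *If $\alpha,\beta$ are random slow states with $\Pr(\alpha_j\ne\beta_j)\le u\le1$ for every $j$, then $\mathbb E\|\tilde g(\alpha)-\tilde g(\beta)\|\le C\omega(u)$.*

*Proof.* Let $\theta$ be the supremum of those $n\ge1$ for which $\alpha$ and $\beta$ agree on $B(vn)$, with $\theta=0$ if there are none. For each such $n$ we have $g_n(\alpha,\zeta)=g_n(\beta,\zeta)$. Hence (9) gives
$$\|\tilde g(\alpha)-\tilde g(\beta)\|\le2m\varphi(\theta)+2\ell(\theta),$$
which also holds when $\theta=0$. Apply Lemma A.2 with $x=u$, $k=0$ and $n_*=\infty$. ∎

### A.3 The coupling

*Proof of Theorems 3.1(a) and 4.1.* Let $\lambda^i_t$ be a predictable version of $\mathbb E[\mu^i(X(t-))\mid Y[0,t)]$, regarded as a function of the slow path. We use two standard facts about point processes with finitely many marks and bounded intensities (Brémaud [1981], Jacod [1975]).

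First, the intensity in the process's own filtration is the conditional expectation of its intensity in a larger filtration. Thus, in the filtration of $Y$, component $i$ jumps to $b\ne Y_i(t-)$ with intensity $\lambda_t^i(b)$. Second, the initial law and the intensities, given as predictable functions of the path, determine the law of the process.

Let $\hat Y$ be any CTBN on the slow components whose update distributions satisfy $\|\hat\mu^i-\tilde\mu^i\|\le\eta$ everywhere. Construct a pair of processes from a common initial state distributed as $Y(0)$, with one clock of rate one for each $i$. When clock $i$ rings at time $t$, draw the two new values from a maximal coupling of $\lambda^i_t$, evaluated on the first path, and $\hat\mu^i$, evaluated at the second state. By the facts above, the two processes have the laws of $Y$ and $\hat Y$, and we denote them so.

Let $u(t)=\max_i\Pr(Y_i[0,t]\ne\hat Y_i[0,t])$. A first disagreement at $i$ requires a ring at which the two draws differ. Hence
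$$\Pr(Y_i[0,t]\ne\hat Y_i[0,t])\le\int_0^t\mathbb E\|\lambda^i_s-\hat\mu^i(\hat Y(s))\|\,ds.$$
Insert $\tilde\mu^i(Y(s))$ and $\tilde\mu^i(\hat Y(s))$ in the norm. Lemmas A.3 and A.4, together with (11), give for $t\le T$
$$u(t)\le C(1+T)(\delta+\eta)+C\int_0^t\omega(u(s))\,ds.$$
Call the right-hand side $y(t)$. Since $\omega$ is nondecreasing, $y'\le C\omega(y)$ almost everywhere, and so $u(T)\le\Phi_{CT}(y(0))$.

For $k\ge1$ we have $\omega(ky)\le k\omega(y)$, and comparison of solutions gives
$$\Phi_t(ky)\le k\,\Phi_t(y).\tag{12}$$
Therefore $u(T)\le C(1+T)\Phi_{CT}(\delta+\eta)$.

Taking $\eta=0$ proves Theorem 3.1(a). In Theorem 4.1, $\hat\mu^i(\alpha)=g_n(\alpha,\zeta^0)$ with $g=\mu^i$. This depends only on the slow components of $B_i(vn)$, and (9) allows $\eta=\psi(n)$. ∎

*Proof of Theorem 4.2.* The first bound is Lemma A.3. For the second, take the coupled pair $(Y,\tilde Y)$ on $[0,t]$. Draw the two fast states from a maximal coupling of ${\rm Law}(Z_F(t)\mid Y[0,t])$ and $\pi_{\tilde Y(t)}|_F$. By Lemmas A.3 and A.4, the probability of any disagreement in $A$ or $F$ is at most
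$$|A|u(t)+D(t)+C\omega(u(t)).$$
Now use (3), the inequality $\omega(ky)\le k\omega(y)$, and $\omega(y)\le\Phi_1(y)$. ∎

*Proof of Theorem 4.3.* Let $w_i(t)=\Pr(Y_i(t)\ne\tilde Y_i(t))$ and $w=\max_iw_i$. For almost every $t$,
$$w_i'=-w_i+\mathbb E\|\lambda^i_t-\tilde\mu^i(\tilde Y(t))\|\le-w_i+(1-\sigma)w+D.$$
Hence $w'\le-\sigma w+D$, with $w(0)=0$. The function $D$ is nonincreasing, so by (11) its integral over any interval of length $T$ is at most $C(1+T)\delta$. Summing over unit intervals gives $w\le C\delta/\sigma$ at all times. The probability of a disagreement at $i$ during $[t,t+T]$ is at most $w(t)+\int_t^{t+T}(w+D)$, which gives the claim. ∎

## B Proofs of the lower bounds

Sections B.1–B.3 prove Theorem 5.1. The constants $c,c_1,c_2$ there are positive and depend only on $c_0$.

We will use the following description of the selectors. Starting from $R_1$ at time $t$, go back to its last ring and move to the component that was copied. Continue until a gate is reached, extending the clocks to negative times if necessary. The height of this gate is distributed as $H'$, and we denote it so. Given $H'=h$, the elapsed time is $\epsilon W$, where $W$ is a sum of $h$ independent unit exponentials. The pair $(H',W)$ is independent of the gates and of everything that drives them, and
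$$R_1(t)=G_{H'}(t-\epsilon W)\qquad\text{if }\epsilon W\le t.\tag{13}$$

### B.1 The assumptions hold

The largest degree is at most five, since $G_1$ is adjacent only to its input, its trigger, its echo, $G_2$ and $R_1$. All exit rates are at most one before scaling.

A path with fast interior stays within one module, and each component belongs to at most two modules. Project a module onto its tree: send $R_h$ to $G_h$, the output to $G_1$, and each input, trigger and echo to its leaf. A path of at most $r$ edges from $i$ to a slow component projects to a walk of at most $r-1$ steps ending at a leaf. This walk never rises above height $r$. So all leaves reached in this way lie below a single gate of height $\min\{r,h_0\}$. Each module therefore contributes at most $2L_r+1$ slow components to $B_i(r)$, and the total is at most $6L_r\le N(r)$. This verifies Assumption 3.1.

For Assumption 3.2, run the frozen process from all initial fast states with the same clocks. Say that a component has *settled* once its value is, and remains, the same in all copies. An echo settles by its first ring. A gate settles by its first refresh ring after its fast parents have settled, and a selector by its first ring after its parents have settled. All components eventually settle, so the equilibrium is unique.

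For each leaf below $G_h$, wait for a ring of its echo, and then for successive refresh rings along the path up to $G_h$. The gate $G_h$ has settled by the maximum $\xi_h$ of these $L_h$ times. Since $L_h\le2^{h-1}$,
$$\mathbb Ee^{\xi_h/8}\le L_h\cdot\tfrac87\cdot2^h\le4^h.$$
Consequently
$$\Pr(W+\xi_h\ge n\mid H'=h)\le e^{-n/8}(8/7)^h4^h\le e^{2h-n/8},$$
which is at most $e^{-n/16}$ when $h\le n/32$. For $n\ge64$, the event $H'>n/32$ implies $\tau>2n-64\ge n$.

By (13), the probability that $R_1(n)$ depends on the initial fast state is therefore at most $\varphi(n)+e^{4-n/16}$. This bound is trivially true for $n<64$, and it is at most $\varphi(n)/\rho$. Outputs are the only slow components with a fast parent, and their rate is $\rho R_1$. Assumption 3.2 follows.

### B.2 Propagation through one module

Fix a leaf below $G_h$ and a time $s_0\ge0$. Number the gates on the path from this leaf to $G_h$ by $1,\dots,h$. Let $s_k$ be the first raise ring of gate $k$ after $s_{k-1}$. Let $s_0'$ be the first ring of the echo after $s_0$, and let $s_k'$ be the first refresh ring of gate $k$ after $s_{k-1}'$. Call the leaf *good at time $s_0$* if
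$$s_k\le s_0+2k\epsilon\quad\text{and}\quad s_{k-1}'>s_0+3k\epsilon\qquad\text{for }1\le k\le h.$$

In units of $\epsilon$, the two sequences are independent random walks with mean steps $4/3<2$ and $4>3$. Also $\Pr(s_0'>s_0+3\epsilon)=e^{-3}$. A random walk with positive drift stays nonnegative forever with positive probability. Hence the leaf is good with probability at least an absolute constant $p_0>0$. Goodness depends only on the fast clocks of the module.

Suppose that the leaf is good at $s_0$.

- If its trigger jumps at $s_0$, the leaf is excited on $[s_0,s_0')$. By induction, gate $k$ equals $1$ on $[s_k,s_k')$. Indeed, it is excited on $[s_{k-1},s'_{k-1})$, so it is raised at $s_k$ and cannot be lowered before $s_k'$. In particular, $G_h=1$ on $[s_0+2h\epsilon,s_0+3h\epsilon]$.
- If its input equals $1$ at $s_0$, the leaf stays excited forever. Then $G_h=1$ from time $s_0+2h\epsilon$ on.

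Both conclusions hold whatever happens at the other leaves. To combine the leaves we use the following consequence of concavity. If $0\le V\le z$ and $\mathbb EV\ge p_0z$, then
$$\mathbb E[1-e^{-V}]\ge p_0(1-e^{-z})\ge\tfrac{p_0}2\min\{1,z\}.\tag{14}$$

Let $3h\epsilon\le s\le1$, and condition on the fast clocks of the module. The trigger times are independent, with density at least $e^{-1}$ on $[0,1]$. Let $V$ be $e^{-1}$ times the total length, summed over the leaves below $G_h$, of the good times in $[s-3h\epsilon,s-2h\epsilon]$. The conditional probability that $G_h(s)=1$ is at least $1-e^{-V}$. By (14) with $z=e^{-1}\epsilon hL_h$,
$$\Pr(G_h(s)=1)\ge c\min\{1,\epsilon hL_h\}.\tag{15}$$

Next suppose that each input equals $1$ at time $s_0$ with probability at least $u$. The inputs are independent of each other and of the fast clocks of the module. Apply (14) with $V$ equal to $u$ times the number of leaves below $G_h$ that are good at $s_0$. This gives
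$$\Pr(G_h(s)=1)\ge c\min\{1,uL_h\}\qquad\text{for }s\ge s_0+2h\epsilon.\tag{16}$$

By Markov's inequality, $\Pr(W\le2h\mid H'=h)\ge1/2$. So (13) yields
$$\Pr(R_1(t)=1)\ge\frac12\sum_{h:\,2h\epsilon\le t}\Pr(H'=h)\inf_{s\in[t-2h\epsilon,t]}\Pr(G_h(s)=1).\tag{17}$$
The output reads $R_1$ at the rings of an independent clock of rate $\rho$. Consider the first such ring in an interval of length $w\le1$. It shows that the output equals $1$ at the end of the interval with probability at least $\rho w/2$ times the infimum of $\Pr(R_1(t)=1)$ over the interval.

Let $u_k(t)$ be the probability that an output of generation $k$ equals $1$ at time $t$. It is nondecreasing in $t$.

For $t\in[T_0/4,T_0/2]$, estimate (15) applies to every term of (17) with $h\le h_0$, because $5\epsilon h_0\le T_0/4$. Since $\epsilon h_0\ge T_0/40$, we have $\mathbb E\min\{1,\epsilon H'L_{H'}\}\ge T_0\delta_*/40$. Thus, for some $c_2\le1$,
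$$u_1(T_0/2)\ge y_0:=c_2T_0^2\,\delta_*.\tag{18}$$

Now suppose that $u_k(s_0)\ge u$, where $0<u\le T_0/40$. For $t\ge s_0+4u$, estimate (16) applies to the terms of (17) with $\epsilon h\le u$. These heights satisfy $h\le h_0$, so $\Pr(H'=h)\ge\Pr(H=h)$. The remaining heights contribute little to $\omega_*(u)$:
$$\mathbb E\big[\min\{1,uL_H\}\,\mathbb 1(\epsilon H>u)\big]\le\delta_*.$$
We conclude that
$$u_{k+1}(s_0+4u+w)\ge c_1w\,\big(\omega_*(u)-\delta_*\big)\qquad\text{for }0<w\le1.\tag{19}$$

### B.3 Amplification over generations

Set
$$y_j=2^jy_0,\qquad w_j=\frac{4y_j}{c_1\omega_*(y_j)},\qquad \Lambda=\max\Big\{\frac4{c_1},\frac2{c_2T_0^2}\Big\}.$$
Let $J\ge0$ be the first index at which one of the following holds:
$$\text{(i) } y_J>T_0/40,\qquad\text{(ii) }\omega_*(y_J)<\Lambda y_J,\qquad\text{(iii) }\sum_{j\le J}w_j>T/4.$$

For $j<J$ we have $w_j\le1$ and $\omega_*(y_j)\ge\Lambda y_0\ge2\delta_*$. By (19), one more generation raises the lower bound from $y_j$ to $y_{j+1}$ in time $4y_j+w_j$. Starting from (18), the total time needed to reach $y_J$ is at most $T_0/2+T_0/5+T/4<T$. Hence $u_{J+1}(T)\ge y_J$.

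It remains to compare $y_J$ with $\Phi^*_{cT}(y_0)$, where we now take $c=c_1/32$.

In case (i), $\omega_*\le1$ gives $\Phi^*_{cT}(y_0)\le1+cT\le40(1+cT)\,y_J/T_0$.

In case (ii), concavity gives $\omega_*(y)\le\Lambda y$ for all $y\ge y_J$. Hence $\Phi^*_{cT}(y_0)\le\Phi^*_{cT}(y_J)\le e^{c\Lambda T}y_J$.

In case (iii), the flow needs time at least $y_j/\omega_*(2y_j)\ge c_1w_j/8$ to pass from $y_j$ to $y_{j+1}$. It therefore needs more than $cT$ to reach $y_{J+1}$, and $\Phi^*_{cT}(y_0)\le2y_J$.

Inequality (12) holds equally for $\Phi^*$, so $\Phi^*_{cT}(y_0)\ge c_2T_0^2\,\Phi^*_{cT}(\delta_*)$. In all three cases $u_{J+1}(T)\ge c_T\Phi^*_{cT}(\delta_*)$. This proves Theorem 5.1. ∎

### B.4 Proof of Theorem 3.1(b)

Constants may now depend on $\Delta,N,\varphi$. Put $L_1=1$, and let $L_{h+1}=2L_h$ if $12L_h\le N(h+1)$ and $L_{h+1}=L_h$ otherwise. Then (8) holds.

Between $h$ and $2h$ the sequence either doubles at every step or fails to double at some step. Hence $L_{2h}\ge\min\{2^h,N(h)/12\}$. By (4), $N$ grows at most polynomially and $N(2h+1)\le CN(h)$. It follows that $L_h\ge cN(h)$ for all $h$.

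Since $\tau\le64H$, condition (4) also gives $N(v\tau)\le CL_H$. Thus $\omega_*\ge c'\omega$ and $\delta_*\ge c'\delta(\epsilon)$ for some $c'\in(0,1]$. By comparison and (12),
$$\Phi^*_t(\delta_*)\ge c'\,\Phi_{c't}(\delta(\epsilon)).$$
Outputs stay at $0$ in the reduced CTBN, so Theorem 5.1 gives (5). The networks are binary and acyclic, and the all-zero fast state is the conditional equilibrium for the all-zero slow state.

To make all rates positive, replace the result of every update, independently with probability $\eta>0$, by a fair coin. The graph is unchanged. The argument of Section B.1 still applies, because a coin has the same value in all copies. So both assumptions continue to hold.

Start the modified network from the all-zero slow state, with its fast components in conditional equilibrium. The network is finite and its conditional equilibria at $\eta=0$ are unique, so they are continuous at $\eta=0$. The time-$T$ distributions of the original and reduced networks are then also continuous at $\eta=0$. For small $\eta$, at least half of the error remains. ∎

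## References

I. Bihari. A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations. *Acta Math. Acad. Sci. Hungar.*, 7:81–94, 1956.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

N. Friedman and R. Kupferman. Dimension reduction in singularly perturbed continuous-time Bayesian networks. In *UAI*, 2006. Posted on arXiv in 2012.

M. Friesen and Y. Kondratiev. Stochastic averaging principle for spatial Markov evolutions in the continuum. arXiv:1702.03512, 2017.

A. Galves, N. L. Garcia, E. Löcherbach, and E. Orlandi. Kalikow-type decomposition for multicolor infinite range particle systems. *Ann. Appl. Probab.*, 23, 2013.

L. Gray and D. Griffeath. On the uniqueness and nonuniqueness of proximity processes. *Ann. Probab.*, 5:678–692, 1977.

T. E. Harris. *The Theory of Branching Processes*. Springer, 1963.

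T. E. Harris. Nearest-neighbor Markov interaction processes on multidimensional lattices. *Adv. Math.*, 9:66–89, 1972.

B. Hilder and U. Sharma. Quantitative coarse-graining of Markov chains. arXiv:2201.10256, 2022.

J. Jacod. Multivariate point processes: predictable projection, Radon–Nikodym derivatives, representation of martingales. *Z. Wahrsch. Verw. Gebiete*, 31:235–253, 1975.

T. M. Liggett. *Interacting Particle Systems*. Springer, 1985.

U. Nodelman, C. R. Shelton, and D. Koller. Continuous time Bayesian networks. In *UAI*, 2002.

G. G. Yin and Q. Zhang. *Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach*. Springer, second edition, 2013.

W. Zhang. Asymptotic analysis of multiscale Markov chain. arXiv:1512.08944, 2015.
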